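# THE CAPACITY–EXPERIENCE FRONTIER OF GENERAL AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that must act well for every reward has to obtain its knowledge of the dynamics from storage or from interaction. We determine how much of each it needs in a tabular MDP with $d$ free transition probabilities, horizon $H$ and target regret $\delta$. A *frozen* agent needs $d\log_2(H/\delta)$ bits, and this many suffice. For an *adaptive* agent with at least $dH$ online samples, we give matching bounds on the whole tradeoff. The optimal capacity falls logarithmically with the number of samples, at two different slopes. Both results are exact to $O(1)$ bits per transition probability unless the horizon is more than doubly exponential in the number of states.

## 1 INTRODUCTION

World model theorems show that competence across many goals forces an agent to encode its environment (Richens & Everitt, 2024; Richens et al., 2025). When the environment is much larger than the agent (Javed & Sutton, 2024), the cost of this encoding matters. *General Agents Must Learn Online* (Anonymous, 2026) measures the cost in bits. It proves lower bounds on the capacity and training data of frozen agents, and gives a sufficient condition under which online samples replace stored bits.

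That paper leaves the optimal cost undetermined. Its capacity lower bound does not depend on the horizon, its upper bound has twice the leading coefficient, and its tradeoff has no converse. We obtain three results in the same model.

- *The capacity of frozen agents.* The optimum is $d\log_2(H/\delta)$ bits. Both the upper and the lower bound are new (Theorem 1).
- *The capacity–experience frontier.* We prove a converse for every sample budget $K$ and a matching construction for all $K\ge dH$ (Theorem 2). With at least $\log_2H$ actions, the two theorems settle every $K$.
- *The cost of storing nothing.* An agent with no stored information needs $\Omega(dH^3/\delta^2)$ samples. This strengthens the earlier data lower bound by a factor $H^3$ (Corollary 3).

## 2 PRELIMINARIES

**Environments.** There are $S\ge2$ states and $A\ge2$ actions. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A kernel $P$ is an $SA\times S$ stochastic matrix with rows $P_x$ indexed by pairs $x=(s,a)$. In a formula involving $x$, the letter $s$ denotes its state. A reward is any function $r(x,s')\in[0,1]$, and its mean is $r_P(x)=\sum_jP_{xj}r(x,j)$.

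**Value functions.** Let $V^\pi_{P,r}$ be the expected discounted return and $V^*_{P,r}$ its optimum. A *policy family* assigns a stationary, possibly randomized policy $\pi_r$ to each reward. It is *$\delta$-optimal for $P$* if $V^{\pi_r}_{P,r}(s)\ge V^*_{P,r}(s)-\delta$ for all $r$ and $s$.

**Definition 1 (agents).** A $(B,K)$-agent has two phases. An offline encoder sees $P$ and stores one of at most $2^B$ codes. Given only the code, the deployed agent makes $K$ adaptive queries to a generative model of $P$ and outputs a policy family. The phases may share a random seed independent of $P$. The agent is *frozen* if $K=0$.

**Definition 2 (optimal capacity).** $B^*(\delta,K)$ is the least $B$ for which some $(B,K)$-agent is $\delta$-optimal with probability at least $\alpha$ under every kernel.

As in Theorem 3 of Anonymous (2026), one history serves all rewards and online working memory is free. We write $\log=\log_2$ and $\log_+=\max\{\log,0\}$. The constants $c,C$ and those in $O(\cdot)$ are universal, and may change from line to line.

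## 3 COMPLEXITY OF BIG WORLDS

**Which dimensions matter?** Define
$$d=SA(S-1),\qquad g=S(S-1)=d/A,\qquad \tilde d=d+SA\log\log(4H).$$
The kernels form a set of dimension $d$. Our error term $\tilde d$ is $O(d)$ whenever $H\le2^{2^S}$. Throughout, $\alpha$ is any number in $[e^{-d},1-e^{-d}]$.

To see the role of $g$, let $E$ be the $SA\times S$ matrix with rows $E_x=e_s$, and put
$$Z_P=E-\gamma P.$$
A deterministic policy is optimal exactly when, for some $V$, the vector $Z_PV-r_P$ is nonnegative and vanishes on the chosen pairs. For rewards that ignore the next state, optimality therefore depends on $P$ only through the column space of $Z_P$. This leaves $g$ directions invisible, as Batra (2026) showed. Transition rewards do detect these directions, but we will see that an adaptive agent can store them more coarsely.

**What was known?** In this notation, Anonymous (2026) proves $B\ge d\log\frac1{8\delta}$ for deterministic frozen agents when $\delta<1/8$. It also proves that a successful $(B,K)$-agent exists for $\delta<1$ if
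$$B+\frac{\delta^2K}{512\ln 2\cdot H^4}\ \ge\ 2d\log\Big(1+\frac{32H^2}{\delta}\Big)+SA\log\frac{4SA}{1-\alpha}.\tag{1}$$
For $K=0$, a total variation cover and the simulation lemma give the better bound $d\log_+(H^2/\delta)+O(d)$.

## 4 THEORETICAL CHARACTERIZATIONS

### 4.1 Frozen general agents

**Theorem 1 (capacity of frozen agents).** *For every $\delta>0$ and $0\le K\le d$,*
$$d\log_+\frac H\delta-Cd\ \le\ B^*(\delta,K)\ \le\ d\log_+\frac H\delta+C\tilde d.$$

The proof is in Appendix B. An error $\epsilon$ in the kernel can change values by order $H^2\epsilon$, which suggests that each probability needs precision $\delta/H^2$. The theorem shows that precision $\delta/H$ is enough *on average over directions*, even for the worst kernel. The code chooses the occupancy measure that maximizes a determinant. This measure defines one norm in which the optimal values of all rewards are bounded, and the kernel is quantized in the dual norm.

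### 4.2 Adaptive general agents

Let $t=\min\{1,\sqrt{dH/K}\}$, with $t=1$ when $K=0$. Define
$$X=\frac{Ht}{\delta},\qquad F(\delta,K)=(d-g)\log_+X+g\log_+\frac XH .$$

**Theorem 2 (capacity–experience frontier).** *For every $\delta>0$ and $K\ge0$,*
$$B^*(\delta,K)\ge F(\delta,K)-Cd.$$
*If $K\ge dH$, then also*
$$B^*(\delta,K)\le F(\delta,K)+C\tilde d.$$

The proof is in Appendix C. The agents in both upper bounds are deterministic and output deterministic policies.

### 4.3 Implications of Theorems 1 and 2

**Bits and samples multiply.** Suppose $H\le2^{2^S}$, $K\ge dH$ and $B\ge Cd$. Inverting Theorem 2 shows that the best achievable regret is, up to universal constant factors,
$$\sqrt{\frac{dH^3}{K}}\cdot\max\Big\{2^{-B/(d-g)},\ H^{-1/A}\,2^{-B/d}\Big\}.$$
For $\delta<1$, each doubling of $K$ beyond $dH$ lowers $F$ by $d/2$ until $K=dH/\delta^2$. After that, each doubling lowers it by $(d-g)/2$ until it vanishes. By comparison, (1) needs order $dH^4/\delta^2$ samples to save one bit per parameter.

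**Corollary 3 (no stored information).** *If $\delta\le cH$, a successful $(0,K)$-agent needs $K\ge c\,dH^3/\delta^2$. One exists when $K\ge C\,SA\big(S+\ln\frac{A}{1-\alpha}\big)H^3/\delta^2$.*

The proof is in Appendix D. Training a frozen agent of unlimited capacity from $K$ samples is the same statistical problem. By Markov's inequality, the lower bound also covers the expected-regret criterion in Theorem 2 of Anonymous (2026).

**What remains open?** For $d<K<dH$, we can combine the lower bound of Theorem 2 with the upper bound of Theorem 1. They differ by at most $g\log H+O(\tilde d)$, which is $O(\tilde d)$ when $A\ge\log H$. With fewer actions, a gap of $(\log H)/A$ bits per parameter remains in this window. We also do not know whether the term $SA\log\log(4H)$ is needed. Our codes are existence results, and their constants are not optimized.

## 5 RELATED WORK

**Information in policies.** Our setting comes from Anonymous (2026), as does the use of midpoint rewards to separate two kernels. Harwood et al. (2026) show that an optimal policy for one state reward carries $S\log A$ bits about a uniformly random kernel. Letcher et al. (2026) recover dynamics from action values. Batra (2026) characterizes the kernels that share all optimal actions. Theorem 2 finds the effect of that ambiguity on storage at positive regret.

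**Reward-free learning.** Jin et al. (2020) established the $S^2A$ scaling of reward-free exploration, and Zhang et al. (2021) gave nearly matching episodic upper bounds. The $H^3$ law for one discounted reward is due to Gheshlaghi Azar et al. (2013). Corollary 3 is the discounted counterpart that these results suggest. None of them allows stored information about the kernel.

**Coding with side information.** Our localization step is binning in the sense of Wyner & Ziv (1976). Wetterwald et al. (2026) combine samples with a message from an informed helper to estimate a scalar parameter. In our problem, the distortion depends on the unknown kernel and varies greatly between directions. We handle this with the D-optimal design argument of Kiefer & Wolfowitz (1960), effective resistances, and the cube-section theorem of Vaaler (1979).

## 6 CONCLUSIONS

A frozen general agent needs about $\log(H/\delta)$ bits per transition probability. Beyond $dH$ online samples, each doubling of experience saves at most about half a bit per probability. The last bits disappear at order $dH^3/\delta^2$ samples.

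## A COMMON TOOLS

We use two published results.

- **Vaaler (1979).** Let $\ell_1,\dots,\ell_N$ be linear forms on an $n$-dimensional Euclidean space. If $\sum_i\ell_i^2$ is positive definite with determinant $\Delta$, then $\{\max_i|\ell_i|\le1\}$ has volume at least $2^n\Delta^{-1/2}$.
- **Agrawal (2020).** The empirical law $\bar p$ of $m$ independent samples from a law $p$ on $S$ points satisfies $\mathbb E\exp\big(\frac m2\mathrm{KL}(\bar p\|p)\big)\le2^{S-1}$.

We also use three elementary facts. First, $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$. Second, an $\ell_1$ ball of radius $u$ in $\mathbb R^n$ has volume at most $(2eu/n)^n$. Third, for $M\succ0$ and $M'\succeq0$,
$$\det(M+M')\le\det M\cdot\exp\operatorname{tr}(M^{-1}M').\tag{2}$$

Both lower bounds rest on the following lemma.

**Lemma A.1 (Proof in Appendix A.1).** *Let $\mu$ be a probability measure on kernels that satisfy $\chi^2(P_x\|P^0_x)\le\kappa$ for all $x$, where $P^0$ is fixed. Suppose each policy family is $\delta$-optimal on a set of $\mu$-measure at most $v$. Then $B^*(\delta,K)\ge\log(1/v)-K\kappa\log e-2\log(2/\alpha)$.*

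For the upper bounds we may assume $\delta<H$. In the rest of this appendix, let $\gamma\ge1/2$ and $\eta=\delta/(224H)$.

Let $\mathcal W_P$ be the compact convex set of vectors $w\ge0$ for which $w^\top Z_P$ is a probability vector. Each such $w$ has total mass $H$. The discounted occupancy $w$ of any policy belongs to $\mathcal W_P$. In that case $w^\top Z_P$ is the initial distribution and $w\cdot r_P$ is the expected return.

Treating the $e_j$ as row vectors, define
$$\Sigma_x=\sum_j\Big(P_{xj}+\frac1{HS}\Big)(e_j-e_s)^\top(e_j-e_s),\qquad G(w)=\frac IS+\sum_xw_x\Sigma_x .$$
Note that $\operatorname{tr}\Sigma_x\le4$. For each $P$, fix the following objects.

- $w^\circ$ maximizes $\det G(w)$ over $\mathcal W_P$, and $G=G(w^\circ)$.
- $w^*$ is the average of $w^\circ$ and an occupancy with uniform initial distribution.
- $L=E^\top\operatorname{diag}(w^*)Z_P$.
- $\lambda_x$ is the least integer power of two that is at least $1/H+\operatorname{tr}(G^{-1}\Sigma_x)/S$.

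**Lemma A.2 (Proof in Appendix A.2).**

*(a) $\lambda_x\in[1/H,8]$, and $w\cdot\lambda\le4$ for all $w\in\mathcal W_P$.*

*(b) $L$ is invertible, and $L^{-1}=G^{-1/2}OG^{-1/2}$ for a matrix $O$ with $\|O\|_2\le12$.*

*(c) Let $y\ne0$ be a row vector with zero sum, and let $f=yL^{-1}$. Then $\|f\|_\infty\le\max_{i,j\in\operatorname{supp}y}(f_i-f_j)$ and $\|y\|_1\le2H\|f\|_\infty$.*

A *description* is a pair $(\hat P,\hat\lambda)$, where $\hat P$ is a real $SA\times S$ matrix with unit row sums. It *fits* $P$ if $\hat\lambda=\lambda$ and the following two conditions hold.

**(F1)** $\|\hat P_x-P_x\|_1\le6\eta H\lambda_x$ for all $x$.

**(F2)** $E-\gamma\hat P$ has the same column space as $Z_P+\Theta$, for some $\Theta$ with $\|\Theta_xL^{-1}\|_\infty\le\eta\lambda_x$ for all $x$.

**Lemma A.3 (Proof in Appendix A.3).** *Let $\mathcal P$ be a set of kernels and $\nu$ a probability measure on descriptions. Suppose each $P\in\mathcal P$ has a set of fitting descriptions of measure at least $p$. Then there is a list of at most $1/p$ deterministic policy families that contains a $\delta$-optimal family for each $P\in\mathcal P$.*

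### A.1 Proof of Lemma A.1

Fix $P$. Compare the true run with a run in which the code is computed from $P$ but $P^0$ answers the queries. Under the true run, the likelihood ratio of the seed and transcript has mean at most $(1+\kappa)^K$. It therefore exceeds $u=2e^{K\kappa}/\alpha$ with probability at most $\alpha/2$. Hence the second run is $\delta$-optimal for $P$ with probability at least $\alpha/(2u)$.

Bound this probability by a sum over all fixed codes. With a fixed code, the law of the second run does not depend on $P$. Integrating over $\mu$ gives $\alpha/(2u)\le2^Bv$. ∎

### A.2 Proof of Lemma A.2

(a) The range follows from $G\succeq I/S$. First-order optimality of $w^\circ$ gives $\operatorname{tr}(G^{-1}G(w))\le S$ for all $w\in\mathcal W_P$. Thus $w\cdot\lambda\le2(1+1)$.

(b) Put $\mu^*=w^{*\top}Z_P$, so that $\mu^*_i\ge1/(2S)$. Expanding the squares shows that
$$u^\top Lu=\frac\gamma2\sum_{x,j}w^*_xP_{xj}(u_s-u_j)^2+\frac1{2H}\sum_xw^*_xu_s^2+\frac12\sum_i\mu_i^*u_i^2 .$$
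On the other hand,
$$u^\top Gu\le\sum_{x,j}w^\circ_xP_{xj}(u_s-u_j)^2+\frac2H\sum_xw^\circ_xu_s^2+\frac3S\|u\|_2^2 .$$
Since $w^*\ge w^\circ/2$ and $\gamma\ge1/2$, we get $u^\top Gu\le12\,u^\top Lu$. Every singular value of $G^{-1/2}LG^{-1/2}$ is therefore at least $1/12$.

(c) The matrix $L$ has nonpositive off-diagonal entries, positive row sums and positive column sums. Since $fL\mathbf 1=0$, the vector $f$ takes both signs. If $y_j=0$, the equation $(fL)_j=0$ writes $f_j$ as a nonnegative combination of the other entries, with total weight below one. Such a $j$ is neither a maximizer nor a minimizer of $f$. This proves the first claim. The second follows from $\sum_{i,j}|L_{ij}|\le2H$. ∎

### A.3 Proof of Lemma A.3

Choose a maximal collection of kernels in $\mathcal P$ whose given sets of descriptions are pairwise disjoint. It has at most $1/p$ members, and every $P\in\mathcal P$ shares a fitting description with some member $Q$. It suffices to show that, for each $r$, a deterministic optimal policy $\pi$ of $Q$ has regret at most $\delta$ in $P$. The two kernels have the same $\lambda$.

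Let $V=V^*_{Q,r}$. The gap vector $\Gamma=Z_QV-r_Q$ is nonnegative and vanishes on the pairs chosen by $\pi$. In particular $Z_QV\ge0$, so $\|L_QV\|_1=w_Q^{*\top}Z_QV\le H$.

By (F2), there is a vector $U$ with $(Z_P+\Theta_P)U=(Z_Q+\Theta_Q)V$. Using (F1) and (F2) for both kernels gives
$$Z_PU=r_P+\Gamma+\varepsilon,\qquad|\varepsilon_x|\le\xi\lambda_x,\qquad\xi:=13\eta H+\eta\|L_PU\|_1 .$$
Multiply this identity by occupancies of $P$ and apply Lemma A.2(a). This gives $V^*_{P,r}\le U+4\xi$ and $|U-V^\pi_{P,r}|\le4\xi$. So the regret is at most $8\xi$, and $U\le H+4\xi$.

Finally, $Z_PU\ge-\xi\lambda$ implies
$$\|L_PU\|_1\le w^*_P\cdot|Z_PU|\le w_P^{*\top}Z_PU+8\xi\le H+12\xi .$$
Thus $\xi\le14\eta H+12\eta\xi$. Since $\eta\le1/24$, we conclude that $8\xi\le224\eta H=\delta$. ∎

## B PROOF OF THEOREM 1

The proof has three steps. Step 1 proves the lower bound. Steps 2 and 3 construct a frozen code, which is enough because $B^*$ is nonincreasing in $K$.

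**Step 1: the lower bound.** Let $\mu$ be uniform on the kernels with all entries in $[\frac1{2S},\frac3{2S}]$. These satisfy Lemma A.1 with $P^0$ uniform and $\kappa=1/4$. By Vaaler's theorem, each row ranges over a volume of at least $S^{-(S-1)}S^{-1/2}$ in its first $S-1$ coordinates. The whole family thus has volume at least $(2S)^{-d}$. From a uniform start, every policy gives each state an occupancy in $[\frac H{2S},\frac{3H}{2S}]$.

Suppose one policy family is $\delta$-optimal for two such kernels $P$ and $Q$. Fix an action $a$, and let $D_s$ be the total variation distance between $P_{sa}$ and $Q_{sa}$. Put $f_s(j)=\mathbf 1\{P_{saj}>Q_{saj}\}$ and $z_s=\frac12(P_{sa}+Q_{sa})f_s$. Use the reward
$$r(s,a,j)=\tfrac12+\tfrac12\big(f_s(j)-z_s\big),$$
with reward $\frac12$ for all other actions. The mean at $(s,a)$ is $\frac12+\frac{D_s}4$ under $P$ and $\frac12-\frac{D_s}4$ under $Q$.

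Let $\beta_s=\pi_r(a\mid s)$. Comparing with never playing $a$ in $Q$, and with always playing $a$ in $P$, gives
$$\frac H{8S}\sum_s\beta_sD_s\le\delta,\qquad\frac H{8S}\sum_sD_s\le\delta+\frac{3H}{8S}\sum_s\beta_sD_s\le4\delta .$$
Summing over $a$ yields $\sum_x\|P_x-Q_x\|_1\le64SA\delta/H$. The volume bound for $\ell_1$ balls gives $v\le(C\delta/H)^d$. Lemma A.1 proves the lower bound for $K\le d$.

**Step 2: a distribution over descriptions.** The simulation lemma bounds value differences by $H^2$ times the largest total variation distance between rows. If $\gamma<1/2$, a rowwise $\ell_1$ cover with $(1+C/\delta)^d$ elements therefore suffices. Assume from now on that $\gamma\ge1/2$.

Define the effective resistances
$$R(i,j)=(e_i-e_j)G^{-1}(e_i-e_j)^\top .$$
Since $I/S\preceq G\preceq5HI$, these lie in $[\frac2{5H},2S]$ for $i\neq j$. Take a minimum spanning tree for $R$ and round its edge weights down to powers of two. Let $\bar R(s,j)$ be the largest rounded weight on the tree path from $s$ to $j$. Minimality of the tree gives $\bar R(s,j)\le R(s,j)$.

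The measure $\nu$ first guesses the tree, its rounded weights and $\lambda$, uniformly among all possibilities. The number of possibilities is at most
$$S^{S-2}\,(C\log(4HS))^{S}\,(C\log(4H))^{SA}=2^{O(\tilde d)}.$$
It then sets $\sigma_{xj}=\lambda_x/\bar R(s,j)$ and draws the entries $\hat P_{xj}$, $j\ne s$, independently with densities $e^{-|u|/\sigma_{xj}}/(2\sigma_{xj})$. The entry $\hat P_{xs}$ makes the row sum one.

**Step 3: the probability of a fit.** Fix $P$, condition on a correct guess, and fix $x$. We have
$$\sum_{j\ne s}\frac{P_{xj}}{\sigma_{xj}}\le\frac{\operatorname{tr}(G^{-1}\Sigma_x)}{\lambda_x}\le S .$$
Put $z_j=(\hat P_{xj}-P_{xj})/\sigma_{xj}$ for $j\ne s$. By the last display, $z$ has density at least $2^{-(S-1)}e^{-2S}$ on $[-1,1]^{S-1}$. Moreover $(\hat P_x-P_x)L^{-1}=\lambda_xzT$, where $T$ has rows $(e_j-e_s)L^{-1}/\bar R(s,j)$.

**Lemma B.1 (Proof in Appendix B.1).** *Every minor of $T$ has absolute value at most $192^S$.*

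There are at most $4^S$ minors. The Cauchy–Binet formula therefore gives $\det(I+\eta^{-2}TT^\top)\le C^S\eta^{-2(S-1)}$. By Vaaler's theorem, the event $\{\|z\|_\infty\le1,\ \|zT\|_\infty\le\eta\}$ has probability at least $(c\eta)^{S-1}$.

If this event holds in every row, then (F2) holds with $\Theta=\gamma(P-\hat P)$, and (F1) follows from Lemma A.2(c). So $P$ is fitted with probability at least $2^{-O(\tilde d)}\eta^d$. Lemma A.3 completes the proof. ∎

### B.1 Proof of Lemma B.1

Let $J$ be a set of $k$ states other than $s$. Let $D$ have rows $e_j-e_s$ for $j\in J$, and put $M=DL^{-1}D^\top$. Lemma A.2(c) gives $\|zDL^{-1}\|_\infty\le2\|zM\|_\infty$ for all $z$. Hence $M$ is invertible, and every column of $M^{-1}DL^{-1}$ has $\ell_1$ norm at most $2$. By Hadamard's inequality and Lemma A.2(b), every $k\times k$ minor of $DL^{-1}$ is bounded in absolute value by
$$2^k|\det M|\le24^k\det(DG^{-1}D^\top).$$

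The last determinant is the squared norm of $\bigwedge_{j\in J}(e_j-e_s)$ for the inner product $G^{-1}$. Write each $e_j-e_s$ as the sum of the edge vectors on its tree path, and expand. There are at most $2^S$ terms, one for each set of $k$ edges. Their coefficients are minors of the path–edge incidence matrix. This is a network matrix, so it is totally unimodular and the coefficients lie in $\{0,\pm1\}$.

A nonzero coefficient requires a matching of each $j\in J$ to an edge on its own path. That edge has squared norm at most $2\bar R(s,j)$. Consequently,
$$\det(DG^{-1}D^\top)\le4^S2^k\prod_{j\in J}\bar R(s,j).$$
Dividing row $j$ by $\bar R(s,j)$ proves the lemma. ∎

## C PROOF OF THEOREM 2

Step 1 proves the converse. Step 2 uses the samples to locate $P$ in a small cell. Steps 3–5 apply Lemma A.3 to that cell.

**Step 1: the converse.** If $\delta>H/16$, then $F\le4d$ and there is nothing to prove. Otherwise, consider the kernels
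$$P_{xj}=\frac{1+\theta_{xj}}{4HS}\quad(j\ne s),\qquad\theta\text{ uniform on }[-t,t]^d,$$
with the remaining mass on $s$. Relative to $\theta=0$, each row has $\chi^2$ divergence at most $\kappa=t^2/H$. Thus $K\kappa\le d$.

Let $Z_{P,a}$ be the $S\times S$ block of $Z_P$ for action $a$. Let $\|\cdot\|_{\infty\to\infty}$ denote the largest absolute row sum.

**Lemma C.1 (Proof in Appendix C.1).** *If one policy family is $\delta$-optimal for two kernels $P,Q$ of this form, then for all $x$ and $a$,*
$$\|P_x-Q_x\|_1\le\frac{192\delta}H,\qquad\big\|Z_{P,a}Z_{P,1}^{-1}-Z_{Q,a}Z_{Q,1}^{-1}\big\|_{\infty\to\infty}\le\frac{192\delta}H .$$

Fix a policy family and one kernel $Q$ for which it is $\delta$-optimal. The first bound confines each row of $\theta$ to an $\ell_1$ ball of radius $CS\delta$.

Now fix the rows of $P$ for action $1$. We claim that each remaining row of $\theta$ lies in a ball of radius $CS\delta/H$. For $\gamma<1/2$, this follows from the first bound because $H<2$. For $\gamma\ge1/2$, multiply the matrix in the second bound on the right by $Z_{P,1}$, whose norm is at most $2/H$. This determines each row of $P$ to within $C\delta/H^2$, which proves the claim.

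Fubini's theorem now gives
$$v\le\min\{1,C\delta/t\}^{g}\,\min\{1,C\delta/(Ht)\}^{d-g}\le2^{-F+O(d)} .$$
Lemma A.1 proves the converse.

**Step 2: localization.** Let $\rho=K/d\ge H$, so that $t^2=H/\rho$. Sample every pair $m=\lfloor K/(SA)\rfloor\ge\rho S/4$ times, and let $\bar P$ be the empirical kernel. Agrawal's bound and Markov's inequality show that, with probability at least $1-e^{-d}$,
$$m\sum_x\big\|\sqrt{\bar P_x}-\sqrt{P_x}\big\|_2^2\le4d.$$
Define the label $k(P)=\lfloor\sqrt{\rho SP}\rfloor\in\mathbb Z^{S^2A}$ entrywise. On the event above, $k(P)$ is within Euclidean distance $\sqrt{2d}+4\sqrt d<6\sqrt d$ of $\sqrt{\rho S\bar P}$.

In dimension at most $2d$, at most $e^{144d}(\sum_{n\in\mathbb Z}e^{-n^2})^{2d}=2^{O(d)}$ integer points have norm at most $12\sqrt d$. Greedy colouring with $2^{O(d)}$ colours therefore separates any two labels within that distance. The encoder stores the colour of $k(P)$. The agent recovers $k(P)$ as the only label of that colour within $6\sqrt d$ of $\sqrt{\rho S\bar P}$.

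It remains to serve the cell $\mathcal P$ of kernels with a given label by $2^{F+O(\tilde d)}$ policy families. The encoder then also stores the index of a suitable family.

Fix $P^0\in\mathcal P$, with matrices $\Sigma^0_x$. Every $P\in\mathcal P$ satisfies $|\sqrt{P_{xj}}-\sqrt{P^0_{xj}}|\le(\rho S)^{-1/2}$. Since $\rho\ge H$, it follows that
$$(P_{xj}-P^0_{xj})^2\le\frac9{\rho S}\Big(P^0_{xj}+\frac1{HS}\Big),\qquad\tfrac13\Sigma_x\preceq\Sigma_x^0\preceq3\Sigma_x .\tag{3}$$
In particular $\|P_x-P^0_x\|_1\le Ct$. If $\gamma<1/2$, a rowwise cover with $(1+Ct/\delta)^d$ elements and the simulation lemma finish the proof. Assume from now on that $\gamma\ge1/2$.

**Step 3: a distribution over descriptions.** Fix $P\in\mathcal P$. By Carathéodory's theorem, $G=I/S+\sum_xw'_x\Sigma_x$ for nonnegative weights of total mass $H$, at most $S^2$ of which are nonzero. Delete the weights below $S^{-3}$ and round the others down to powers of two, obtaining $\hat w$. The deleted terms sum to at most $4I/S$. By (3),
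$$\hat G:=\frac IS+\sum_x\hat w_x\Sigma^0_x\quad\text{satisfies}\quad\tfrac16G\preceq\hat G\preceq3G .$$

Let $\mathcal Z$ be the space of zero-sum row vectors and $\Pi$ the orthogonal projection onto it. The matrices $G,\hat G,\Sigma_x,\Sigma_x^0$ commute with $\Pi$. From now on we restrict them to $\mathcal Z$, replace $O$ by $\Pi O\Pi$, and take determinants on $\mathcal Z$.

The measure $\nu$ guesses $(\lambda,\hat w)$ uniformly among the $2^{O(\tilde d)}$ possibilities. It then draws the rows $\hat P_x-P^0_x$ as independent centred Gaussians on $\mathcal Z$ with covariances
$$\Omega_x=\frac{\Sigma^0_x+H\lambda_x^2\hat G}{\rho S}.$$
This measure depends only on the cell. Condition on a correct guess, and define operators on $\mathcal Z$ by
$$\Phi_1=\frac S{\eta H}I,\qquad\Phi_2=\frac{\sqrt S}tG^{-1/2},\qquad\Phi_3=\frac2\eta\,\Pi L^{-1}\Pi .$$
Write $\hat P=P-\Lambda\Psi/\gamma$, where $\Lambda=\operatorname{diag}(\lambda)$. We claim that
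$$\Psi\text{ has density at least }c^d(\det\Phi_2)^{SA}\text{ wherever all entries of }\Psi\Phi_2\text{ lie in }[-3,3].\tag{4}$$

The vectors $e_j-e_s$, $j\ne s$, form a basis of $\mathcal Z$. Thus (3) bounds the squared $\Omega_x^{-1}$-norm of $P_x-P^0_x$ by $9S$. Since $\Omega_x\succeq\lambda_x^2\Phi_2^{-2}/6$, the squared norm of $\lambda_x\Psi_x/\gamma$ is also $O(S)$. This bounds the Gaussian exponent.

For the normalizing constant, note that $\operatorname{tr}(G^{-1}\Sigma_x)\le S\lambda_x\le SH\lambda_x^2$. Then (2) gives $\det\Omega_x\le(3e)^S\det(\lambda_x^2\Phi_2^{-2})$. Changing variables from $\hat P$ to $\Psi$ proves (4).

**Step 4: a set of fitting descriptions.** Let $\mathcal U$ be the column space of $\Lambda^{-1}Z_P$, which has dimension $S$. Consider pairs $(Y,W)$ of $SA\times S$ matrices with rows in $\mathcal Z$, where the columns of $Y$ lie in $\mathcal U^\perp$ and those of $W$ lie in $\mathcal U$. The two spaces of matrices are orthogonal, with dimensions $d-g$ and $g$.

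Let $\mathcal K$ be the set of pairs for which all entries of
$$Y\Phi_1,\quad Y\Phi_2,\quad Y\Phi_3,\quad W\Phi_1,\quad W\Phi_2,\quad8\eta W\Phi_3$$
lie in $[-1,1]$. The projection $\Pi$ preserves differences between coordinates. So Lemma A.2(c) gives, on $\mathcal K$,
$$\|Y_xL^{-1}\|_\infty\le\eta,\qquad\|W_xL^{-1}\|_\infty\le\tfrac18 .\tag{5}$$

Write $W=\Lambda^{-1}Z_PN$. This determines an $S\times S$ matrix $N$ with $N\mathbf 1=0$. Map the pair to
$$\Psi=Y(I+N)+W .$$
The matrix $M=E^\top\operatorname{diag}(w^*)\Lambda$ is nonnegative, its entries sum to at most $4$, and $LN=MW$. This has two consequences.

First, by (5), the columns of $LNL^{-1}=M(WL^{-1})$ have $\ell_1$ norm at most $1/2$. So $N$ has spectral radius at most $1/2$. The map $(Y,W)\mapsto\Psi$ is therefore injective. Its derivative is block triangular, with Jacobian $|\det(I+N)|^{SA-S}\ge2^{-d}$.

Second, $YN=(YL^{-1})MW$. By (5), each row of $YN$ is a combination of rows of $W$ with total absolute weight at most $4\eta\le1$. All entries of $\Psi\Phi_1$ and $\Psi\Phi_2$ therefore lie in $[-3,3]$. The bound on $\Psi\Phi_1$ gives (F1), and the bound on $\Psi\Phi_2$ lets us use (4).

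Finally,
$$E-\gamma\hat P=Z_P+\Lambda\Psi=(Z_P+\Lambda Y)(I+N).$$
By (5), condition (F2) holds with $\Theta=\Lambda Y$. Hence $P$ is fitted with probability at least
$$2^{-O(\tilde d)}(\det\Phi_2)^{SA}\operatorname{vol}\mathcal K .\tag{6}$$

**Step 5: the volume.** Put $\tilde G=SG$, with eigenvalues $\tau_1,\dots,\tau_{S-1}$. They satisfy $\tau_i\ge1$ and $\sum_i\tau_i\le5HS$. In particular,
$$\prod_i(1+\tau_i/H)\le e^{5S}.\tag{7}$$
Let $u=t/\eta=224X$. By Lemma A.2(b),
$$\Phi_2^{-1}\Phi_1=(u/H)\,\tilde G^{1/2},\qquad\Phi_2^{-1}\Phi_3=2u\,O\tilde G^{-1/2}.$$
Apply Vaaler's theorem to $Y$ and $W$ separately. In orthonormal bases of $\mathcal U^\perp$ and $\mathcal U$, the two quadratic forms split into $SA-S$ and $S$ identical blocks. This gives
$$(\det\Phi_2)^{SA}\operatorname{vol}\mathcal K\ge\big(\Delta_1^{A-1}\Delta_2\big)^{-S/2},$$
where
$$\Delta_1=\det\Big(I+\frac{u^2}{H^2}\tilde G+4u^2O\tilde G^{-1}O^\top\Big),\qquad\Delta_2=\det\Big(I+\frac{u^2}{H^2}\tilde G+256t^2O\tilde G^{-1}O^\top\Big).$$

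The ordered eigenvalues of $O\tilde G^{-1}O^\top$ are at most $144$ times those of $\tilde G^{-1}$. Since $t\le1$,
$$\Delta_2\le C^S\prod_i\big(1+X^2\tau_i/H^2\big).$$
For $\Delta_1$, add $(u^2/H)I$ inside the determinant and then remove the term $u^2\tilde G/H^2$ using (2). This costs a factor of at most $\exp(\operatorname{tr}\tilde G/H)\le e^{5S}$. Hence
$$\Delta_1\le C^S\prod_i\Big(1+\frac{X^2}H+\frac{X^2}{\tau_i}\Big)\le C^S\prod_i\Big(1+\frac{X^2}{\tau_i}\Big)\Big(1+\frac{\tau_i}H\Big).$$

For every $\tau\ge1$, expanding both sides shows that
$$\Big(1+\frac{X^2}\tau\Big)\Big(1+\frac{X^2\tau}{H^2}\Big)\le(1+X^2)\Big(1+\frac{X^2}{H^2}\Big)\Big(1+\frac\tau H\Big).$$
Apply this inequality to $\Delta_1\Delta_2$. In the other $A-2$ copies of $\Delta_1$, use $1+X^2/\tau\le1+X^2$. Together with (7), we obtain
$$\big(\Delta_1^{A-1}\Delta_2\big)^{S/2}\le C^d(1+X^2)^{(d-g)/2}\big(1+X^2/H^2\big)^{g/2}\le2^{F+O(d)} .$$
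The probability in (6) is therefore at least $2^{-F-O(\tilde d)}$. Lemma A.3 and Step 2 complete the proof. ∎

### C.1 Proof of Lemma C.1

Every action leaves its state with probability at most $1/(2H)$. Starting from $s$, every policy thus gives $s$ an occupancy in $[2H/3,H]$. Each block of $Z_P$ or $Z_Q$ has $\infty\to\infty$ norm at most $2/H$, and its inverse has norm $H$.

Let $r$ take values in $[\frac14,\frac34]$, and suppose that $r_P$ lies in the column space of $Z_P$. Then all policies have the same value in $P$. We first bound the gaps $\Gamma=Z_QV^*_{Q,r}-r_Q$.

Fix $x=(s,a)$ and add $b=\min\{\Gamma_x/2,1/4\}$ to the reward at $x$. Let $\beta$ be the probability that the policy family chooses $a$ at $s$ for the new reward. In $Q$, the optimal values are unchanged and the gap at $x$ is at least $b$. In $P$, the value of each policy rises by $b$ times its occupancy of $x$. The regret bounds from $s$ therefore give
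$$\tfrac23\beta bH\le\delta,\qquad\big(\tfrac23-\beta\big)bH\le\delta .$$
Hence $b\le15\delta/(4H)<1/4$, and so $\Gamma_x\le8\delta/H$.

Since $r_Q+\Gamma$ lies in the column space of $Z_Q$, any two actions $a,a'$ satisfy
$$\big\|r_Q(\cdot,a)-Z_{Q,a}Z_{Q,a'}^{-1}\,r_Q(\cdot,a')\big\|_\infty\le24\delta/H .\tag{8}$$

For the first claim, take $f\in\{0,1\}^S$. Set $r(x,j)=\frac12+\frac14(f_j-P_xf)$ on the row $x$, and $r=\frac12$ elsewhere. Then $r_P$ is constant, so it lies in the column space of $Z_P$. Applying (8) with $a'\ne a$ gives $|(Q_x-P_x)f|\le96\delta/H$. Maximizing over $f$ proves the claim.

For the second claim, take $h\in[-1,1]^S$ and set $r(s,a,\cdot)=\frac12+\frac18(Z_{P,a}Z_{P,1}^{-1}h)_s$ for all $(s,a)$. This reward meets both requirements above. Each matrix $Z_{Q,a}Z_{Q,1}^{-1}$ fixes constant vectors. So (8) with $a'=1$ gives
$$\big\|(Z_{P,a}Z_{P,1}^{-1}-Z_{Q,a}Z_{Q,1}^{-1})h\big\|_\infty\le192\delta/H.$$
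Maximizing over $h$ completes the proof. ∎

## D PROOF OF COROLLARY 3

If $B^*=0$, then Theorem 2 and $d-g\ge d/2$ give $X\le C$, that is, $t\le C\delta/H$. For small enough $\delta/H$, this forces $t<1$ and $K\ge c\,dH^3/\delta^2$.

For the upper bound, sample each pair $m$ times and plan in the empirical kernel $\bar P$. Agrawal's bound and a union bound show that, with probability at least $\alpha$, every row satisfies
$$\big\|\sqrt{\bar P_x}-\sqrt{P_x}\big\|_2^2\le h^2:=\frac2m\Big(S+\ln\frac{SA}{1-\alpha}\Big).$$
For any policy, the laws of the first $n$ transitions under $P$ and $\bar P$ then have Hellinger affinity at least $1-nh^2/2$. Their total variation distance is thus at most $h\sqrt n$. By Jensen's inequality, values differ by at most $\sum_{n\ge1}\gamma^{n-1}h\sqrt n\le hH^{3/2}$. The regret is at most $2hH^{3/2}$, which is at most $\delta$ for the stated $K$. ∎
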